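# A Short Proof of the Running Time Bound for Tree Trimming

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree trimming asks for a maximum-weight subtree of an input tree under a length limit. Nishino et al. (2015) showed that its rooted, multi-rooted and nested versions can be solved exactly in $O(NL\log N)$ time, where $N$ is the number of nodes, lengths are nonnegative integers, and $L$ is the limit. We give a short, self-contained proof of this theorem, including the refinement in which the logarithm depends only on the number of candidate roots. If siblings are ordered by size, then two subproblems of the same size in the take-or-skip recurrence are equal or disjoint. The $j$-th longest sweep of the dynamic program over a tree therefore covers at most a $1/j$ fraction of that tree, and the logarithm is a harmonic sum. The proof needs no decision diagram, no decomposition of the tree, and no recurrence for the running time.

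## 1 Introduction

Several methods for summarization and sentence compression represent a text as a tree and keep its best subtree of limited length (Filippova and Strube, 2008; Hirao et al., 2013; Kikuchi et al., 2014). Nishino et al. (2015) proved that dynamic programming (DP) solves all three of the resulting problems in $O(NL\log N)$ time. As in the usual knapsack algorithm, lengths are nonnegative integers and arithmetic has unit cost.

The difficulty is that a subtree may have many possible roots, and solving a separate problem for each is too slow. Nishino et al. share the work through a zero-suppressed binary decision diagram (ZDD), whose size bound and construction they sketch. For a single tree, the other proofs we know split it into heavy paths (Kumabe et al., 2018) or at centroids, and then use repeated halving to bound the cost.

In this paper, we prove the theorem by packing disjoint intervals. We number the nodes in preorder, visiting smaller siblings first, so that every subproblem is an interval of node numbers. The key observation is that two different subproblems of the same size cannot overlap (Proposition 3). This gives the running time $O(NL(1+\log|R^*|))$, where $|R^*|$ is the largest number of candidate roots in one tree. This single bound contains all three bounds of Nishino et al., and their ZDD size bounds follow as a by-product.

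The recurrence and the idea of visiting the largest child last come from earlier work (Sect. 8). Our contribution is the shorter analysis. No outside result is used in the proofs.

## 2 Tree Trimming Problems

Each of the $N$ nodes $v$ has a real weight $w_v$ and a nonnegative integer length $l_v$. Given an integer $L\ge 1$ and a family $\mathcal T$ of node sets, the problem is

$$
\text{maximize } \sum_{v\in A} w_v \quad\text{subject to } A\in\mathcal T \text{ and } \sum_{v\in A} l_v\le L. \tag{1}
$$

An addition or comparison counts as one step. A *subtree* of a rooted tree is a nonempty connected set of nodes, and its *root* is its highest node. There are three choices of $\mathcal T$.

**Sentence Extraction (rooted tree).** The family consists of the subtrees that contain the root of the input tree.

**Sentence Compression (multi-rooted tree).** A nonempty set $R$ of candidate roots is given. The family consists of the subtrees whose root lies in $R$.

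**Sentence Extraction & Compression (nested tree).** Each of the $M$ nodes $a$ of an *outer tree* stands for an *inner tree* with $N_a$ nodes and a nonempty candidate set $R_a$. The inner trees are disjoint, and $N=\sum_a N_a$. To *expand* a set of outer nodes, replace each member $a$ by any one subtree of inner tree $a$ whose root lies in $R_a$. The family consists of all expansions of the outer subtrees that contain the outer root. We write $|R^*|=\max_a|R_a|$.

The second problem is the third with $M=1$, and the first is the second with the tree's root as the only candidate. It therefore suffices to solve the third.

## 3 Preorder Suffixes

Consider a rooted tree with $n$ nodes, and let $T_v$ consist of $v$ and all its descendants. Number the nodes $1,\dots,n$ in depth-first preorder, **visiting the children $c$ of each node in nondecreasing order of $|T_c|$**. Write $[i,t)=\{i,\dots,t-1\}$ and $v^+=v+|T_v|$, so that $T_v=[v,v^+)$.

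A *suffix* of $T_v$ is an interval $[i,v^+)$ with $v\le i\le v^+$. The suffixes of the sets $T_v$ are our subproblems. A suffix contains all descendants of each of its nodes, because they lie in $T_v$ and have larger numbers.

A *trimming* of a suffix is a subset that contains the parent of each of its members, whenever that parent lies in the suffix. Let $\mathcal F(i,t)$ be the family of trimmings of $[i,t)$. In particular, $\mathcal F(t,t)=\{\emptyset\}$.

For families of sets, put $\mathcal A\cdot\mathcal B=\{A\cup B: A\in\mathcal A,\ B\in\mathcal B\}$, and abbreviate $\{\{v\}\}\cdot\mathcal A$ to $v\cdot\mathcal A$. The subtrees with root $r$ are then exactly the members of $r\cdot\mathcal F(r+1,r^+)$.

**Proposition 1.** *Every nonempty suffix $[i,t)$ satisfies*

$$
\mathcal F(i,t)=\mathcal F(i^+,t)\ \cup\ i\cdot\mathcal F(i+1,t).
$$

*Proof.* A trimming that omits $i$ omits all of $T_i$, and no node of $[i^+,t)$ has its parent in $T_i$. So the trimmings without $i$ form $\mathcal F(i^+,t)$. Node $i$ has no parent in $[i,t)$, so it may always be taken, and taking it satisfies the condition on its children. So the trimmings with $i$ form $i\cdot\mathcal F(i+1,t)$. ∎

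## 4 Dynamic Programming Algorithm

The *table* of a family is the array, indexed by $j=0,\dots,L$, whose $j$-th entry is the largest weight of a member of length at most $j$. The entry is $-\infty$ if there is no such member. We use two operations, each taking $O(L)$ time.

- The table of a union of two families is the entrywise maximum of their tables.
- Suppose $X$ is the table of $\mathcal A$ and no member of $\mathcal A$ contains $v$. Then the table of $v\cdot\mathcal A$ is $\mathrm{add}(v,X)$, whose $j$-th entry is $w_v+X[j-l_v]$ if $j\ge l_v$, and $-\infty$ otherwise.

Number the outer tree and each inner tree separately, as in Sect. 3. Alg. 1 applies Proposition 1 to the inner trees in line 8 and to the outer tree in line 10. Each of $B[a]$, $Y[a]$, $S[i]$ and $U$ is a table. We call one execution of lines 5–9 a *sweep*. Candidates $r$ with the same end $r^+$ share a sweep.

**Algorithm 1** Tree trimming

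```
 1: B[M+1] ← (0, …, 0)
 2: for a = M down to 1 do
 3:     Y[a] ← (−∞, …, −∞)
 4:     for each distinct t in { r⁺ : r ∈ R_a } do      // in inner tree a
 5:         S[t] ← B[a+1]
 6:         for i = t−1 down to min{ r ∈ R_a : r⁺ = t } do
 7:             U ← add(i, S[i+1])
 8:             S[i] ← max(S[i⁺], U)
 9:             if i ∈ R_a and i⁺ = t then Y[a] ← max(Y[a], U)
10:     B[a] ← max(B[a⁺], Y[a])                         // in the outer tree
11: return entry L of Y[1]
```

**Proposition 2.** *Alg. 1 returns the optimal value of Eq. (1), or $-\infty$ if no set is feasible.*

*Proof.* Let $\mathcal B_a$ be the family of expansions of trimmings of the outer suffix $[a,M+1)$. Let $\mathcal Y_a$ consist of the expansions of those trimmings that contain $a$. Then $\mathcal B_{M+1}=\{\emptyset\}$ and $\mathcal Y_1=\mathcal T$. Proposition 1 for the outer tree gives

$$
\mathcal B_a=\mathcal B_{a^+}\cup\mathcal Y_a,
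\qquad
\mathcal Y_a=\bigcup_{r\in R_a} r\cdot\mathcal F(r+1,r^+)\cdot\mathcal B_{a+1}, \tag{2}
$$

where $\mathcal F$ refers to inner tree $a$. We show by downward induction on $a$ that $B[a]$ and $Y[a]$ are the tables of $\mathcal B_a$ and $\mathcal Y_a$. Line 1 sets $B[M+1]$ correctly.

In the sweep with end $t$, the array $S[i]$ is the table of $\mathcal F(i,t)\cdot\mathcal B_{a+1}$. Line 5 establishes this for $i=t$, and lines 7–8 preserve it by Proposition 1. The use of add is valid because members of $\mathcal F(i+1,t)\cdot\mathcal B_{a+1}$ contain only later nodes of inner tree $a$ and nodes of later inner trees.

Every $r\in R_a$ is reached in the sweep with end $r^+$, and at that moment $U$ is the table of the term for $r$ in Eq. (2). Line 9 collects exactly these terms, and line 10 evaluates the first identity of Eq. (2). ∎

To recover an optimal set, keep all computed tables and store with each finite entry a pointer to the entry it came from. Follow the pointers from the returned entry and collect the nodes added in line 7. This visits each table at most once. If the empty summary is allowed, use $B[1]$ in place of $Y[1]$.

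## 5 Sweep Lengths

It remains to count the steps of the sweeps. The next proposition is the only place where the order of siblings matters.

**Proposition 3.** *In a tree numbered as in Sect. 3, two suffixes with the same number of nodes are equal or disjoint.*

*Proof.* Suppose that suffixes $I=[t-s,t)$ and $J=[t'-s,t')$ overlap, with $t<t'$. Then $J$ contains both $t-1$ and $t$. Being a suffix, it contains all of $T_t$ as well, so $|T_t|<s$.

On the other hand, $I$ is a suffix of some $T_u$, so $t=u^+$. In preorder, the node that follows $T_u$ is the next sibling of $u$ or of an ancestor of $u$. Since siblings are ordered by size, $|T_t|\ge|T_u|\ge s$, a contradiction. ∎

**Proposition 4.** *In an inner tree with $n$ nodes and $k$ candidate roots, line 7 is executed at most $n(1+\ln k)$ times.*

*Proof.* Each sweep runs over $T_r$ for some candidate $r$. Let the sizes of these sets be $m_1\ge\dots\ge m_p$, where $p\le k$. Each of the first $j$ sets has a suffix with $m_j$ nodes. These $j$ suffixes have different ends, so they are disjoint by Proposition 3. Hence $jm_j\le n$, and

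$$
m_1+\dots+m_p\le n\Bigl(1+\frac12+\dots+\frac1k\Bigr)\le n(1+\ln k). \qquad ∎
$$

For example, take the complete binary tree with seven nodes, all of them candidates. The sweeps run over $[1,8)$, $[2,5)$, $[3,4)$ and $[6,7)$. The first two intervals overlap, but their three-node suffixes $[5,8)$ and $[2,5)$ do not.

**Theorem** (Nishino et al., 2015)**.** *For real weights, nonnegative integer lengths and unit-cost arithmetic, the rooted, multi-rooted and nested tree trimming problems can be solved exactly in time*

$$
O(NL),\qquad O\bigl(NL(1+\log|R|)\bigr),\qquad O\bigl(NL(1+\log|R^*|)\bigr),
$$

*respectively. In particular, all three can be solved in $O(NL\log N)$ time.*

*Proof.* To number a tree, compute the sizes $|T_v|$, bucket-sort the nodes by size, append each nonroot node in that order to its parent's child list, and traverse the tree. One scan of $R_a$ then gives the loop ranges in lines 4 and 6. Since $M\le N$, this preparation takes $O(N)$ time in total.

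By Proposition 4, Alg. 1 performs $O\bigl(\sum_a N_a(1+\ln|R_a|)\bigr)=O\bigl(N(1+\log|R^*|)\bigr)$ table operations, each in $O(L)$ time. By Proposition 2 and backtracking, it finds an optimal set or reports that none is feasible. The other two bounds are the special cases described in Sect. 2. ∎

## 6 Efficient ZDD Construction

The proof of the theorem is complete. This section shows that the same count also yields the ZDD size bounds of Nishino et al.

A ZDD (Minato, 1993) is a directed acyclic graph whose nodes represent families of sets. Its terminals $\bot$ and $\top$ represent $\emptyset$ and $\{\emptyset\}$. A branch node $(v,P,Q)$ has label $v$ and children $P,Q$. It represents $\mathcal P\cup v\cdot\mathcal Q$, where $\mathcal P,\mathcal Q$ are the families of its children. The ZDD is *ordered* if labels increase along every path.

**Proposition 5.** *For a nested tree, $\mathcal T$ has an ordered ZDD with at most $N(2+\ln|R^*|)+2$ nodes, which can be built in $O(N(1+\log|R^*|))$ time. For a rooted tree, $N+2$ nodes suffice.*

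*Proof.* Order the labels first by inner tree and then by node number. Run the loops of Alg. 1 with ZDD nodes in place of tables, starting from $B[M+1]=\top$. Replace lines 7–9 by the creation of the node $S[i]=(i,S[i^+],S[i+1])$.

In place of line 10, start with $P=B[a^+]$, or with $P=\bot$ if $a=1$. For each $r\in R_a$ in decreasing order, replace $P$ by the new node $(r,P,S[r+1])$, taking $S[r+1]$ from the sweep with end $r^+$. Then set $B[a]=P$.

Labels increase along all edges, and $B[1]$ represents $\mathcal Y_1=\mathcal T$ by Proposition 1 and Eq. (2). We create one node per sweep step and one per candidate, each in constant time, so Proposition 4 gives the bounds. For a rooted tree there are $N$ steps and one candidate, and the unused node $S[1]$ can be discarded. ∎

## 7 Discussion

A heavy-path analysis partitions the tree into paths, shows that one computation serves a whole path, and charges each node once per light edge above it. Halving then bounds the charge by $O(\log N)$. To reach $\log|R|$, one must adapt the choice of heavy children to $R$ or add a further argument.

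Here Proposition 3 replaces the partition, the charging and the halving. The dependence on $|R|$ needs no extra work, because the harmonic sum has at most $|R|$ terms. The numbering does not depend on $R$, so one order serves every candidate set. The asymptotic running time is the same as that of Nishino et al., and we make no claim about speed in practice.

## 8 Related Work

The theorem and the ZDD size bounds are due to Nishino et al. (2015). They build on the $O(N\log N)$ bound of Yasuda et al. (2014) for the ZDD of all subtrees, and on constructions from Knuth (2011). Our numbering is a variant of their heaviest-last preorder, with plain subtree sizes in place of weights that depend on $R$. Passing $B[a+1]$ into each sweep corresponds to their substitution of inner diagrams into the outer one.

The $O(NL)$ bound for rooted trees goes back to the left-right DP of Johnson and Niemi (1983) and the depth-first DP of Cho and Shaw (1997). Proposition 1 is a form of that technique. The closest later proof we know is by Kumabe et al. (2018), who obtain $O(NL\log N)$ time for connected subtrees within a framework for tree automata. They handle one heavy path with a recursive DP, recurse on the light subtrees, and solve a recurrence for the cost. On that problem their table operations are essentially those of our sweeps. Solutions by centroid decomposition and by small-to-large merging are programming-contest folklore.

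Similar subproblems occur in tree edit distance. Sharing one sweep among nodes with a common end is the keyroot idea of Zhang and Shasha (1989), and Klein (1998) bounds the number of such subproblems by counting light ancestors. Demaine et al. (2006, Sect. 2) present both arguments. Counting large subtrees through their disjointness is also a familiar device. We have not found Proposition 3, or the resulting harmonic bound, stated in earlier work on tree trimming or tree knapsack problems.

## 9 Conclusion

We have given a self-contained proof that the three tree trimming problems with nonnegative integer lengths can be solved in $O(NL(1+\log|R^*|))$ time. Correctness comes from one take-or-skip identity, used for both the inner and the outer trees. The running time comes from the fact that different subproblems of equal size are disjoint.
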